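# A Johnson–Lindenstrauss Lemma for the Reach of a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold model is a standard description of low-dimensional structure in data, and its learning guarantees are stated in terms of the reach. Random projection from $\mathbb R^N$ to $\mathbb R^n$ preserves the distances on a manifold with $n$ independent of $N$, but the known lower bound on the reach of the image loses a factor $\sqrt{n/N}$. We determine when this loss occurs and how to avoid it.

For Gaussian projection, we characterize the reach of the image up to universal constants by the Gaussian width of the curvature vectors. For arbitrary linear maps, we show that preserving the reach can require a dimension proportional to the volume. We then prove that one denoising step followed by Gaussian projection preserves all distances and keeps a $1-\varepsilon$ fraction of the reach, in a dimension logarithmic in the volume and independent of $N$. This dimension is optimal when the volume is large.

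## 1 Introduction

High-dimensional data are often modeled as lying on or near a low-dimensional manifold. Low dimension alone does not make this model learnable, since a curve can pass close to every point of a ball. One therefore also bounds the volume $V$ from above and the *reach* $\tau$ from below. Guarantees for homology inference (Niyogi et al., 2008), manifold estimation (Genovese et al., 2012) and testing the manifold hypothesis (Fefferman et al., 2016) all deteriorate as the reach decreases.

It is attractive to compress such data before learning (Hegde et al., 2007). To apply these guarantees afterwards, we need to know the reach of the compressed manifold. This raises two questions.

*Can every manifold be mapped to a dimension independent of the ambient one, and logarithmic in its volume, with almost no loss in either distances or reach? Does random projection achieve this?*

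We show that the first answer is yes. The second is no in general, and we identify the manifolds for which it is yes.

### 1.1 Random Projection and Its Distance Preserving Property

Baraniuk and Wakin (2009) extended the Johnson–Lindenstrauss (JL) lemma to $d$-dimensional manifolds. Their bound was sharpened by Clarkson (2008), Eftekhari and Wakin (2015) and Dirksen (2016). Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and put
$$
\bar V:=\frac{V}{\omega_d\tau^d},\qquad H:=d+\log(1+\bar V).
$$
Gaussian projection to $n=O(\varepsilon^{-2}H)$ dimensions preserves all distances on the manifold up to $1\pm\varepsilon$.

### 1.2 Reach

The reach is the largest radius within which every point has a unique nearest point on the manifold. It depends on second derivatives, so approximate preservation of distances does not control it.

Eftekhari and Wakin (2017) bounded the reach of a linear bi-Lipschitz image in terms of the extreme singular values of the map. For random projection their bound has order $\tau\sqrt{n/N}$, which tends to zero as $N$ grows. Fefferman et al. (2019) nearly preserve the reach by principal component analysis, in a dimension proportional to the volume. These are the best general guarantees known to us.

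### 1.3 Contributions

1. Gaussian projection changes the reach from $\tau$ to $\Theta\big(\tau/(1+W/\sqrt n)\big)$, where $W$ is the normalized Gaussian width of the curvature vectors. If these vectors are $\Lambda$-Lipschitz, then $n=O(\varepsilon^{-2}(H+d\log\Lambda))$ preserves the reach up to $1\pm\varepsilon$. The term $d\log\Lambda$ is necessary.
2. With no bound on $\Lambda$, the best linear map needs $\Theta(\bar V)$ dimensions in the worst case, for fixed $d$ and $\varepsilon$.
3. An explicit nonlinear map needs only $O(\varepsilon^{-2}(H+d\log(d/\varepsilon)))$ dimensions, for every manifold.

For finite sets, linear maps attain the optimal JL dimension (Larsen and Nelson, 2017). Once the reach must be preserved, nonlinear maps are exponentially better.

### 1.4 Organization and Notations

Section 2 collects definitions and tools. Sections 3 and 4 state the linear and nonlinear results, and Section 5 proves them. Section 6 gives applications, and Section 7 concludes.

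We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. The letters $c,C$ denote positive universal constants that may change between occurrences. The Gaussian width of a set is $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$, with $g$ standard Gaussian. A *Gaussian projection* is an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries.

## 2 Preliminary

A *manifold* is a compact, connected, smooth submanifold $\mathcal M\subset\mathbb R^N$ without boundary, of dimension $d\ge1$. Its tangent space at $x$ is $T_x$, with orthogonal projector $P_x$. Its unit tangent bundle is $U\mathcal M$.

For $(x,v)\in U\mathcal M$, the *curvature vector* $a(x,v)\perp T_x$ is the acceleration of the geodesic through $x$ with velocity $v$. Any curve in $\mathcal M$ passing through $x$ with velocity $sv$ has normal acceleration $s^2a(x,v)$.

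**Definition 1** (Federer, 1959). The reach $\tau=\operatorname{rch}(\mathcal M)$ is the supremum of all $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

**Definition 2.** A map $F$ is an *$\varepsilon$-isometry* on a set if $(1-\varepsilon)|x-y|\le|F(x)-F(y)|\le(1+\varepsilon)|x-y|$ for all $x,y$ in the set.

**Definition 3.** The *curvature width* of $\mathcal M$ is $W:=\tau\,w(a(U\mathcal M))$. Its *roughness* is the least $\Lambda\ge2$ such that
$$
\tau|a(x,u)-a(y,v)|\le\Lambda\big(|x-y|/\tau+|u-v|\big)\quad\text{on }U\mathcal M .
$$

The quantities $\bar V,H,W,\Lambda$ are finite and invariant under scaling. We use the following published results.

**Lemma 1.** Every manifold has the following properties.

(a) (Federer, 1959, Theorem 4.18)
$$
\frac1\tau=\sup_{x\ne y\in\mathcal M}\frac{2\operatorname{dist}(y-x,T_x)}{|y-x|^2}.\tag{1}
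$$

(b) (Boissonnat et al., 2019) $\|P_x-P_y\|\le|x-y|/\tau$ for all $x,y\in\mathcal M$.

(c) (Aamari et al., 2019, Theorem 3.4) Either some curvature vector has norm $1/\tau$, or there is a *bottleneck*: a pair $x,y\in\mathcal M$ with $|x-y|=2\tau$ such that the open ball with diameter $[x,y]$ misses $\mathcal M$.

Letting $y\to x$ in (1) gives $|a(x,v)|\le1/\tau$. Taking a farthest pair gives $\tau\le\operatorname{diam}(\mathcal M)/2$.

**Lemma 2** (Liaw et al., 2017). Let $\Phi$ be a Gaussian projection, let $A$ lie in the ball of radius 2 about the origin, and let $\eta\in(0,1)$. With probability at least $1-2e^{-c\eta^2n}$,
$$
\sup_{x\in A}\big||\Phi x|-|x|\big|\le Cw(A)/\sqrt n+\eta/2 .
$$

We also use Gaussian concentration and the inequalities of Dudley and Sudakov (Vershynin, 2018). The next two lemmas are standard in substance (Niyogi et al., 2008; Eftekhari and Wakin, 2015). Appendices A and B prove the forms we need.

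**Lemma 3.** Let $\tau=1$ and $x\in\mathcal M$. There is a smooth map $g:\{u\in T_x:|u|<1/3\}\to T_x^\perp$ whose graph $\{x+u+g(u)\}$ lies in $\mathcal M$ and contains every $y\in\mathcal M$ with $|y-x|<1/3$. For unit $v\in T_x$,
$$
|g(u)|\le|u|^2,\qquad\|Dg(u)\|\le2|u|,\qquad|D^2g(u)[v,v]|\le1+C|u|^2 .
$$
In particular, points of $\mathcal M$ with $|x-y|\le1/4$ are joined in $\mathcal M$ by a path of length at most $2|x-y|$.

**Lemma 4.** Let $\tau=1$, and let $S$ be the closure of $\{(x-y)/|x-y|:x\ne y\in\mathcal M\}$.

(a) $w(S)^2\le CH$.

(b) Suppose $\alpha:U\mathcal M\to\mathbb R^N$ satisfies $|\alpha|\le2$ and is $L$-Lipschitz for the metric $|x-y|+|u-v|$, with $L\ge2$. Then $w(\alpha(U\mathcal M))^2\le C(H+d\log L)$.

(c) For $t\in(0,1]$, some linear subspace of dimension at most $\bar V(C/t)^{2d}$ is within distance $t$ of every point of $S$.

Note that $S$ contains all unit tangent vectors.

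## 3 Reach Preserving Property of Linear Maps

### 3.1 Main Result

The first theorem gives matching upper and lower bounds for each individual manifold.

**Theorem 1.** Let $\varepsilon\in(0,1/2)$ and $n\ge C\varepsilon^{-2}H$. With probability at least $1-e^{-c\varepsilon^2n}$, a Gaussian projection $\Phi$ is an $\varepsilon$-isometry on $\mathcal M$ and
$$
\max\Big\{1-\varepsilon,\ \frac{cW}{\sqrt n}\Big\}\le\frac{\tau}{\operatorname{rch}(\Phi\mathcal M)}\le1+\varepsilon+\frac{CW}{\sqrt n}.
$$

*Proof.* See Section 5.2. ∎

It remains to determine how large $W$ can be.

**Theorem 2.** Every manifold satisfies $W^2\le C\min\{N,\ H+d\log\Lambda\}$. Conversely, for all $d\ge1$, $N\ge2d+4$ and $\Lambda_0\ge C$, some $d$-dimensional manifold in $\mathbb R^N$ has
$$
H\le Cd,\qquad\Lambda\le\Lambda_0,\qquad W^2\ge c\min\{N,\ d\log\Lambda_0\}.
$$

*Proof.* See Section 5.3. ∎

**Corollary 1.** If $\varepsilon\in(0,1/2)$ and $n\ge C\varepsilon^{-2}(H+d\log\Lambda)$, then with probability at least $1-e^{-c\varepsilon^2n}$,
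$$
(1-\varepsilon)\tau\le\operatorname{rch}(\Phi\mathcal M)\le(1+\varepsilon)\tau .
$$

*Proof.* Apply Theorem 1 with $\varepsilon/2$. By Theorem 2, the term $CW/\sqrt n$ is at most $\varepsilon/2$. ∎

For large $\Lambda_0$, the two theorems show that Gaussian projection can lose the full factor $\sqrt{n/N}$. Choosing the linear map after seeing the manifold does not restore a logarithmic dimension.

**Theorem 3.** For all integers $d,k\ge1$ there is a $d$-dimensional manifold $\mathcal M\subset\mathbb R^{d+1+k}$ with $\bar V\le C^dk$ such that every linear map $\Phi$ into $\mathbb R^n$ that is a $1/2$-isometry on $\mathcal M$ satisfies
$$
\operatorname{rch}(\Phi\mathcal M)\le C\tau\sqrt{n/k}.
$$
Conversely, for $\varepsilon\in(0,1/2)$, every manifold has a linear $\varepsilon$-isometry into at most $\bar V(C/\varepsilon)^d$ dimensions whose image has reach at least $(1-\varepsilon)\tau$.

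*Proof.* See Section 5.3. ∎

### 3.2 Related Works

The closest work is Eftekhari and Wakin (2017). Corollary 1 replaces their factor $\sqrt{n/N}$ by $1-\varepsilon$ at a logarithmic cost in the roughness, and Theorem 2 shows that such a cost is unavoidable. The converse part of Theorem 3 is essentially the reduction of Fefferman et al. (2019). We include it to show that our lower bound has the correct order in $\bar V$.

Formula (1) involves the angle between a chord and a tangent space, divided by the length of the chord. Additive control of this angle is therefore insufficient. Relative control is known for finite configurations: Magen (2007) treats distances to affine hulls, and Jiao et al. (2019) treat all canonical angles between finitely many subspaces. We use this property for a single pair in Section 5.2. Theorems 1 and 2 show that it cannot hold for all chord–tangent pairs with $n$ depending only on $H$ and $\varepsilon$.

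Lotz (2019) shows that persistent homology survives projection to a dimension governed by $w(S)$. That invariant is stable under small metric distortions, whereas the reach is not.

## 4 Denoised Random Projection: A Framework

### 4.1 Description of the Framework

The manifolds in Theorems 2 and 3 carry tiny bumps whose curvature vectors point in many directions. Local averaging removes these bumps. For a nonzero finite measure $\nu$ on $\mathcal M$ and a bandwidth $h\in(0,1)$, define
$$
f(x):=\frac{\int p\,e^{-|p-x|^2/(2h^2\tau^2)}\,d\nu(p)}{\int e^{-|p-x|^2/(2h^2\tau^2)}\,d\nu(p)},\qquad F(x):=\Phi f(x).\tag{2}
$$
Thus $f$ is the posterior mean under the prior $\nu$ and Gaussian noise, and $F$ is its Gaussian projection.

Call $\nu$ *$h$-uniform* if, after multiplication by a constant, it satisfies $|\nu(Q)-\operatorname{vol}(Q)|\le h^2\operatorname{vol}(Q)$ for every cell $Q$ of some finite Borel partition of $\mathcal M$ into cells of diameter at most $h^4\tau$. The volume measure is $h$-uniform. With high probability, so is the empirical measure of a large uniform sample (Section 6.2).

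**Theorem 4.** There is a universal constant $c_0>0$ with the following property. Let $0<\sigma\le\varepsilon<1/2$ and $h=c_0\sigma H^{-6}$, and fix an $h$-uniform measure $\nu$. If
$$
n\ge C\varepsilon^{-2}\big(H+d\log(d/\sigma)\big),
$$
then with probability at least $1-e^{-c\varepsilon^2n}$, the map $F$ is an $\varepsilon$-isometry on $\mathcal M$ and
$$
\operatorname{rch}(F(\mathcal M))\ge(1-\varepsilon)\tau,\qquad\sup_{x\in\mathcal M}|F(x)-\Phi x|\le\sigma\tau .
$$

*Proof.* See Sections 5.4 and 5.5. ∎

The bound involves neither $N$ nor $\Lambda$. With $\sigma=\varepsilon$, it is optimal for large volume, even if only distances have to be preserved.

**Proposition 1.** For $0<\varepsilon<c$ and every integer $k\ge(d/\varepsilon)^{3d}$, there is a $d$-dimensional manifold with $H+d\log(d/\varepsilon)\le C\log k$ on which every $\varepsilon$-isometry into $\mathbb R^n$ requires $n\ge c\varepsilon^{-2}\log k$.

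*Proof.* Appendix C derives this from Larsen and Nelson (2017). ∎

### 4.2 Related Works

The map $f$ is one step of mean shift (Fukunaga and Hostetler, 1975). Manifold fitting also uses local averages, and there the reach of the output is controlled up to a constant or dimension-dependent factor (Fefferman et al., 2019; Yao et al., 2023). Dal Poz Kouřimská, Lieutier and Wintraecken show that a manifold of positive reach can be smoothed with arbitrarily small loss of reach. We need, in addition, a bound on the width of the smoothed accelerations that is independent of $N$.

Verma (2013) combines random projection with nonlinear corrections in the style of Nash. His objective is to preserve geodesic distances rather than the reach.

## 5 The Proofs of Theorems 1–4

### 5.1 Reducing to Distances and Accelerations

**Lemma 5.** Let $F$ be a smooth $\eta$-isometry on $\mathcal M$ with $\eta\le1/10$. Suppose $|(F\circ\gamma)''|\le A$ for every unit-speed geodesic $\gamma$. Then
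$$
\operatorname{rch}(F(\mathcal M))\ge\min\{(1-9\eta)\tau,\ (1-\eta)^2/A\}.
$$

*Proof.* Since $F$ is an injective immersion, $F(\mathcal M)$ is a manifold. Let $\tau'$ be its reach. Its curvature vectors have norm at most $A/(1-\eta)^2$. By Lemma 1(c), it suffices to treat the case where some pair $F(x),F(y)$ is a bottleneck. The emptiness of the ball on this pair means that
$$
|F(z)-F(x)|^2+|F(z)-F(y)|^2\ge|F(x)-F(y)|^2\quad\text{for all }z\in\mathcal M.\tag{3}
$$

Put $q=(x+y)/2$ and $s=|x-y|/2$. Let $z$ be a nearest point of $\mathcal M$ to $q$, and let $r=|q-z|\le s$. Then $|z-x|^2+|z-y|^2=2r^2+2s^2$, so (3) gives
$$
\frac{r^2}{s^2}\ge2\Big(\frac{1-\eta}{1+\eta}\Big)^2-1\ge1-8\eta .
$$
Since $q-z\perp T_z$, formula (1) gives
$$
2r^2=\langle x-z,q-z\rangle+\langle y-z,q-z\rangle\le\frac{r(2r^2+2s^2)}{2\tau}\le\frac{2rs^2}{\tau}.
$$
Hence $s/\tau\ge r/s\ge1-8\eta$, and $\tau'\ge(1-\eta)s\ge(1-9\eta)\tau$. ∎

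### 5.2 Proof of Theorem 1

Scale so that $\tau=1$. Put $\eta=\varepsilon/20$ and $\tau'=\operatorname{rch}(\Phi\mathcal M)$. We use a bounded number of events, each failing with probability at most $2e^{-c\eta^2n}$. Since $\varepsilon^2n\ge C$, a union bound gives the stated probability.

**The upper bound.** By Lemmas 2 and 4(a), $\Phi$ is an $\eta$-isometry on $\mathcal M$. By Lemma 2 again, all curvature vectors satisfy $|\Phi a|\le1+\eta+CW/\sqrt n$. Lemma 5 now gives $1/\tau'\le1+\varepsilon+CW/\sqrt n$.

**The lower bound $1-\varepsilon$.** Fix $x,y$ whose ratio in (1) is at least $1-\eta$. By Lemma 2, $\Phi$ is an $\eta$-isometry on the $(d+1)$-dimensional span of $T_x$ and $y-x$. Consequently
$$
\operatorname{dist}(\Phi(y-x),\Phi T_x)\ge(1-\eta)\operatorname{dist}(y-x,T_x).
$$
This is the relative angle estimate recalled in Section 3.2. Applying (1) to $\Phi\mathcal M$ gives $1/\tau'\ge(1-\eta)^2/(1+\eta)^2\ge1-\varepsilon$.

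**The lower bound $cW/\sqrt n$.** Write the first row of $\Phi$ as $g/\sqrt n$. By Gaussian concentration and Lemma 4(a),
$$
\sup_{U\mathcal M}\langle g,a(x,v)\rangle\ge W-\eta\sqrt n,\qquad\sup_{s\in S}|\langle g,s\rangle|\le2\eta\sqrt n .
$$
From a fixed countable dense subset of $U\mathcal M$, choose the first $(x,v)$ that comes within $\eta\sqrt n$ of the first supremum. Put $a=a(x,v)$. This choice depends only on $g$, so Lemma 2 applied to the remaining rows shows that the last $n-1$ coordinates of $\Phi a$ have norm at most 2.

For $u\in T_x$ we have $|\langle e_1,\Phi u\rangle|\le2\eta|u|\le|\Phi u|/2$. Thus $\operatorname{dist}(e_1,\Phi T_x)\ge1/2$, and
$$
\frac1{\tau'}\ge\frac{\operatorname{dist}(\Phi a,\Phi T_x)}{|\Phi v|^2}\ge\frac14\Big(\frac{W}{2\sqrt n}-3\Big).
$$
The first inequality holds because the middle term is the norm of a curvature vector of $\Phi\mathcal M$. If $W/\sqrt n\ge12$, this gives $1/\tau'\ge W/(16\sqrt n)$. Otherwise $1/\tau'\ge1/2\ge W/(24\sqrt n)$. ∎

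### 5.3 Proofs of Theorems 2 and 3

Both lower bounds use graphs over the sphere $\mathbb S_R\subset\mathbb R^{d+1}$ of radius $R\ge1$.

Fix a smooth function $\chi$ with $\chi(s)=s/2$ for $s\le1/4$ and $\chi(s)=0$ for $s\ge1$. For $y\in\mathbb S_R$ and $0<\rho\le1$, define the bump
$$
b_{y,\rho}(x)=\rho^2\chi(|x-y|^2/\rho^2).
$$
It satisfies $\|D^jb_{y,\rho}\|\le C\rho^{2-j}$ for $0\le j\le3$. Let $\psi:\mathbb R^{d+1}\to\mathbb R^k$ be a finite sum of terms $b_{y,\rho}\,w$, with $|w|\le40$ and with pairwise disjoint open balls $B(y,\rho)$. Put
$$
\mathcal M=\{(x,\psi(x)):x\in\mathbb S_R\}.
$$

**Lemma 6.** This manifold has $\tau\ge c$, diameter at most $CR$, and $\bar V\le(CR)^d$. Above the center of a term $b_{y,\rho}\,w$, the tangent space is $y^\perp\times\{0\}$ and every curvature vector equals $(-y/R^2,w)$.

*Proof.* The quantities $|\psi|$, $\|D\psi\|$ and $\|D^2\psi\|$ are at most $C$. This gives the diameter bound and
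$$
V\le C^d(d+1)\omega_{d+1}R^d\le(CR)^d\omega_d.
$$
For $x,x'\in\mathbb S_R$, let $u$ be the projection of $x'-x$ onto $x^\perp$. Then $|x'-x-u|=|x'-x|^2/(2R)$. By Taylor's theorem, the corresponding chord of $\mathcal M$ is within $C|x'-x|^2$ of the tangent vector $(u,D\psi(x)u)$. Formula (1) gives $\tau\ge c$.

At a center $y$ we have $D\psi(y)=0$ and $D^2\psi(y)[v,v]=|v|^2w$. Differentiating the lift of a great circle twice proves the last claim. ∎

#### 5.3.1 Proof of Theorem 2

The bound $W^2\le N$ follows from $|a|\le1/\tau$. The other upper bound is Lemma 4(b).

For the example, take $R=1$, $k=N-d-1$ and $\rho\le1/4$. A maximal $s$-separated subset of the unit sphere in $\mathbb R^{j+1}$ has at least $s^{-j}$ points, because its projection is an $s$-net of the unit ball of $\mathbb R^j$. Hence, for
$$
J=\min\{\lceil(2\rho)^{-d}\rceil,\ 2^{k-1}\},
$$
there are $2\rho$-separated points $y_1,\dots,y_J\in\mathbb S_1$ and $1/2$-separated unit vectors $w_1,\dots,w_J\in\mathbb R^k$.

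Let $\psi=\sum_ib_{y_i,\rho}w_i$. Lemma 6 gives $c\le\tau\le1$ and $H\le Cd$. Sudakov's inequality, applied to the curvature vectors $(-y_i,w_i)$, gives $W^2\ge c\log J$.

A unit tangent vector above $x$ has the form $(u,D\psi(x)u)$, with $u\perp x$ and $|u|\le1$. Its curvature vector is the normal projection of
$$
\big(-|u|^2x,\ D^2\psi(x)[u,u]-|u|^2D\psi(x)x\big).
$$
This expression is bounded by $C$ and is $C/\rho$-Lipschitz in $(x,u)$. The normal projector is $C$-Lipschitz by Lemma 1(b). Thus $\Lambda\le C_1/\rho$ for a universal constant $C_1$.

Take $\rho=C_1/\Lambda_0$. For $\Lambda_0\ge C$ and $N\ge2d+4$, we get $\log J\ge c\min\{d\log\Lambda_0,N\}$. ∎

#### 5.3.2 Proof of Theorem 3

**The construction.** Take $R=Ck^{1/d}$ with $C$ large. By the same projection argument, there are 2-separated points $y_1,\dots,y_k\in\mathbb S_R$ within angle $\pi/24$ of the north pole. Their closed unit balls meet the sphere within angle $\pi/12$ of the pole.

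Let $\Omega$ be the open band at angles between $\pi/12$ and $\pi/2$ from the pole. Let $w_1,\dots,w_J$ be a $1/2$-net of the unit sphere of $\mathbb R^k$. By compactness, we can choose disjoint finite sets $X_1,\dots,X_J\subset\Omega$ such that
$$
\max_{x\in X_i}|\langle x,\xi\rangle|\ge R|\xi|/2\quad\text{for all }i\text{ and all }\xi\in\mathbb R^{d+1}.\tag{4}
$$
Define
$$
\psi=40\sum_{j=1}^kb_{y_j,1}\,e_j+\sum_{i=1}^J\sum_{x\in X_i}b_{x,\rho}\,w_i .
$$
Here $\rho$ is so small that all the open balls are disjoint and the small closed balls meet the sphere inside $\Omega$. By Lemma 6, $\tau\ge c$ and $\bar V\le C^dk$.

Let $\Phi$ be a linear $1/2$-isometry on $\mathcal M$, and put $r=\operatorname{rch}(\Phi\mathcal M)$. Regard $\mathbb R^{d+1}$ and $\mathbb R^k$ as subspaces of their product. Every vector of $\mathbb R^{d+1}$ is tangent to $\mathcal M$ somewhere on the closed southern hemisphere. So $\Phi$ is a $1/2$-isometry on $\mathbb R^{d+1}$.

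**The large bumps force a large operator norm.** The function $40b_{y_j,1}$ rises by 5 along a spherical arc of length at most 1. Hence some tangent vector has the form $u+se_j$, with $u\in\mathbb R^{d+1}$, $|u|=1$ and $s\ge5$. Then $s|\Phi e_j|\ge s/2-3/2$, so $|\Phi e_j|\ge1/5$.

The restriction of $\Phi$ to $\mathbb R^k$ therefore has squared Frobenius norm at least $k/25$ and rank at most $n$. Its operator norm is at least $\frac15\sqrt{k/n}$, and the net property gives
$$
\max_i|\Phi w_i|\ge\tfrac1{10}\sqrt{k/n}.\tag{5}
$$

**The small bumps turn this norm into curvature.** For $x\in X_i$, Lemma 6 and the curvature bound on $\Phi\mathcal M$ give
$$
\operatorname{dist}\big(\Phi(w_i-x/R^2),\ \Phi(x^\perp)\big)\le\frac9{4r}.
$$
Also $|\Phi x|/R^2\le3/(2R)\le C/r$, because $r\le\operatorname{diam}(\Phi\mathcal M)\le CR$. Hence there is $\xi_x\in\mathbb R^{d+1}$ with $\xi_x\perp x$ and $|\Phi w_i-\Phi\xi_x|\le C/r$.

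Fix $x\in X_i$. By (4), some $x'\in X_i$ has $|\langle x',\xi_x\rangle|\ge R|\xi_x|/2$. Since $\xi_{x'}\perp x'$,
$$
|\xi_x|\le2|\xi_x-\xi_{x'}|\le4|\Phi\xi_x-\Phi\xi_{x'}|\le C/r .
$$
Thus $|\Phi w_i|\le C/r$ for every $i$. Together with (5) and $\tau\ge c$, this proves $r\le C\tau\sqrt{n/k}$.

**The converse.** Scale so that $\tau=1$, and put $\eta=\varepsilon/9$. Project orthogonally onto the subspace of Lemma 4(c) with $t=\sqrt\eta$. This map is an $\eta$-isometry on $\mathcal M$, and Lemma 5 applies with $A=1$. ∎

### 5.4 Derivatives of the Denoiser

In this subsection $\tau=1$, the measure $\nu$ is $h$-uniform, and $h\le cH^{-6}$ with $c$ sufficiently small. Fix $x\in\mathcal M$. Draw $p$ with probability proportional to $e^{-|p-x|^2/(2h^2)}d\nu(p)$, and put
$$
Z=(p-x)/h,\qquad\mu=\mathbb EZ,\qquad\bar Z=Z-\mu .
$$
These laws form an exponential family in $x$. Therefore $D^jf(x)$ is $h^{1-j}$ times the cumulant tensor of $Z$ of order $j+1$. In particular,
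$$
Df(x)v=\mathbb E\big[Z\langle\bar Z,v\rangle\big],\qquad D^2f(x)[v,v]=h^{-1}\mathbb E\big[\bar Z\langle\bar Z,v\rangle^2\big].\tag{6}
$$

We compare $Z$ with a Gaussian vector lifted to the local graph. Multiply the map $g$ of Lemma 3 by a fixed smooth radial cutoff with values in $[0,1]$, equal to 1 on $|u|\le1/4$ and supported in $|u|<1/3$. The result $\tilde g$ is defined on all of $T_x$, and for unit $v\in T_x$,
$$
|\tilde g(u)|\le\min\{|u|,|u|^2\},\qquad|D^2\tilde g(u)[v,v]|\le1+C|u|^2 .
$$
Let $G$ be standard Gaussian on $T_x$. Put $Y=\tilde g(hG)/h$ and $Z^\circ=G+Y$. Then $Y\perp T_x$, $|Y|\le h|G|^2$ and $|Z^\circ|\le2|G|$.

**Lemma 7.** Let $\varphi$ map $\mathbb R^N$ to a finite-dimensional normed space. Suppose that $|\varphi(z)|\le(1+|z|)^4$, and that $|\varphi(z)-\varphi(z')|\le100(1+|z|)^4|z-z'|$ whenever $|z-z'|\le1$. Then
$$
|\mathbb E\varphi(Z)-\mathbb E\varphi(Z^\circ)|\le\Delta:=Ch^2d^6 .
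$$

*Proof.* Scale $\nu$ as in the definition of $h$-uniformity. With $z=(p-x)/h$, put
$$
I_\nu(\varphi)=(2\pi h^2)^{-d/2}\int\varphi(z)e^{-|z|^2/2}\,d\nu(p),
$$
and define $I_{\rm vol}$ likewise. Let $r_0=1/(4\sqrt d)$.

*Far points.* We have $(1+t)^4e^{-t^2/2}\le Ce^{-t^2/4}$ and $\omega_d\le(2\pi)^{d/2}$. So any set of points with $|p-x|\ge r_0$ contributes to either integral at most
$$
C\bar Vh^{-d}e^{-1/(64dh^2)}\le Ch^2 .
$$
The last step uses $\log\bar V+(d+2)\log(1/h)\le4H/h\le1/(64dh^2)$.

*Near points.* The graph over $|u|<r_0$ contains all the remaining points. Its contribution to $I_{\rm vol}(\varphi)$ is $\mathbb E[\varphi(Z^\circ)\varrho]$, where
$$
\varrho=\mathbf 1\{h|G|<r_0\}\,J(hG)\,e^{-|Y|^2/2},\qquad J=\det(I+Dg^{\rm T}Dg)^{1/2}.
$$
For $|u|<r_0$, Lemma 3 gives $1\le J(u)\le1+4d|u|^2$. When $h|G|\ge r_0$, we have $1\le16dh^2|G|^2$. In both cases,
$$
|\varrho-1|\le16h^2(d|G|^2+|G|^4).
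$$
Since $\mathbb E|G|^j\le Cd^{j/2}$ for $j\le8$, it follows that
$$
|I_{\rm vol}(\varphi)-\mathbb E\varphi(Z^\circ)|\le Ch^2d^4.\tag{7}
$$
In particular, $I_{\rm vol}((1+|\cdot|)^4)\le Cd^2$.

*Passing to $\nu$.* On a cell that meets $B(x,r_0)$, we have $|z|\le1/h$, and $z$ varies by at most $h^3$. Hence $e^{-|z|^2/2}$ varies by a factor of at most $e^{h^2}$. The contributions of this cell to $I_\nu(\varphi)$ and $I_{\rm vol}(\varphi)$ thus differ by at most $Ch^2$ times its contribution to $I_{\rm vol}((1+|\cdot|)^4)$. All other cells consist of far points. So (7) also holds for $I_\nu$.

Finally, $\mathbb E\varphi(Z)=I_\nu(\varphi)/I_\nu(1)$, where $|I_\nu(1)-1|\le Ch^2d^4\le1/2$. Since $|\mathbb E\varphi(Z^\circ)|\le Cd^2$, the claim follows. ∎

**Lemma 8.** Let $\theta=Chd^6$. For $x\in\mathcal M$, unit $v\in T_x$, and $a\perp T_x$ with $|a|\le1$:

(a) $h\,\mathbb E|Z|\le\theta$ and $\mathbb E\big[|Z|\,|\langle\bar Z,a\rangle|\big]\le\theta$;

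(b) $|Df(x)v-v|\le\theta$;

(c) $|D^2f(x)[v,v]|\le1+\theta$;

(d) $\|D^jf(x)\|\le Cd^2h^{-2}$ for $j=1,2,3$.

*Proof.* Write $Z_v,\mu_v,G_v$ for inner products with $v$, and note that $\langle Z^\circ,v\rangle=G_v$. Lemma 7 gives
$$
\mathbb E|Z|^4\le Cd^2,\qquad|\mu|\le hd+\Delta\le2hd,\qquad|\mu_v|\le\Delta,\qquad|\mathbb EZ_v^2-1|\le\Delta .
$$
Using $|Y|\le h|G|^2$, it also gives
$$
|\mathbb E[ZZ_v]-v|\le Chd^{3/2}+\Delta,\qquad\mathbb E\big[|Z|\,|\langle Z,a\rangle|\big]\le Chd^{3/2}+\Delta .
$$
These bounds and (6) prove (a) and (b). The cumulants of orders two to four have norm at most $C(1+\mathbb E|Z|^4)$, which proves (d).

For (c), expand the third cumulant and apply Lemma 7 once more:
$$
\begin{aligned}
\mathbb E[\bar Z\langle\bar Z,v\rangle^2]
&=\mathbb E[Z(Z_v^2-1)]-\mu(\mathbb EZ_v^2-1)-2\mu_v\mathbb E[ZZ_v]+2\mu\mu_v^2\\
&=\mathbb E[Z^\circ(G_v^2-1)]+O(\Delta).
\end{aligned}
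$$
By symmetry, $\mathbb E[G(G_v^2-1)]=0$. Two Gaussian integrations by parts give
$$
\mathbb E[Y(G_v^2-1)]=h\,\mathbb ED^2\tilde g(hG)[v,v].
$$
Therefore $|D^2f(x)[v,v]|\le1+Ch^2d+C\Delta/h\le1+\theta$. ∎

### 5.5 Proof of Theorem 4

Scale so that $\tau=1$, and put $\eta=\varepsilon/200$. Choose $c_0$ so that Section 5.4 applies and $\theta\le\sigma/200\le\eta$.

Consider two maps on $U\mathcal M$:
$$
\alpha_1(x,v)=Df(x)v-v,\qquad\alpha_2(x,v)=D^2f(x)[v,v].
$$
Both are bounded by 2, and both are $Cd^2h^{-2}$-Lipschitz. For base points within distance $1/4$, the Lipschitz bound follows by integrating Lemma 8(d) along the path of Lemma 3. For other pairs it follows from boundedness.

By Lemma 4(b), the images of these maps have squared width at most
$$
C\big(H+d\log(H/\sigma)\big)\le C\big(H+d\log(d/\sigma)\big),
$$
where we used $d\log(H/d)\le H$. By Lemma 2, with the stated probability, $\Phi$ changes the norm of every vector in
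$$
S\cup\alpha_1(U\mathcal M)\cup\alpha_2(U\mathcal M)
$$
by at most $\eta$. We work on this event. Since $Z$ is a multiple of a chord, we always have $|\Phi Z|\le2|Z|$.

**Distances.** By Lemma 8(a),
$$
|F(x)-\Phi x|=h|\mathbb E\Phi Z|\le2\theta\le\sigma.
$$
For $|x-y|>1/4$, this shows that $F-\Phi$ changes by at most $16\eta|x-y|$ between $x$ and $y$. For $|x-y|\le1/4$, integrating $|\Phi\alpha_1|\le2\eta$ along the path of Lemma 3 bounds the change by $4\eta|x-y|$. Thus $F$ is a $17\eta$-isometry.

**Accelerations.** For the geodesic $\gamma$ through $(x,v)$,
$$
(F\circ\gamma)''(0)=\Phi\alpha_2(x,v)+\Phi Df(x)a(x,v).
$$
The first term has norm at most $1+2\eta$. The second involves the original curvature vectors, whose width may be large. However, (6) expresses it as an average of chords with small coefficients:
$$
|\Phi Df(x)a|=\big|\mathbb E[\Phi Z\,\langle\bar Z,a\rangle]\big|\le2\,\mathbb E\big[|Z|\,|\langle\bar Z,a\rangle|\big]\le2\eta .
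$$
Lemma 5 now yields
$$
\operatorname{rch}(F(\mathcal M))\ge\min\Big\{1-153\eta,\ \frac{(1-17\eta)^2}{1+4\eta}\Big\}\ge1-\varepsilon .\qquad∎
$$

## 6 Reach Preserving Property: Applications

### 6.1 The Manifold Hypothesis for Compressed Data

Fefferman et al. (2016) formulate the manifold hypothesis as a small mean squared distance to a manifold of bounded volume and large reach. Plain random projection preserves this property, even when it destroys the reach of the original manifold.

**Corollary 2.** Let $X$ be a random vector with $\mathbb E\operatorname{dist}(X,\mathcal M)^2=s^2$, and take $\sigma,\varepsilon,n$ as in Theorem 4. With probability at least $1-2e^{-c\varepsilon^2n}$, there is a manifold $\mathcal M'\subset\mathbb R^n$ diffeomorphic to $\mathcal M$, with reach at least $(1-\varepsilon)\tau$ and volume at most $(1+\varepsilon)^dV$, such that
$$
\big(\mathbb E_X\operatorname{dist}(\Phi X,\mathcal M')^2\big)^{1/2}\le(1+\varepsilon)s+\sigma\tau .
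$$

*Proof.* Take $\mathcal M'=F(\mathcal M)$, with $\nu$ the volume measure. Let $\zeta$ be the difference between $X$ and a measurably chosen nearest point of $\mathcal M$. Then $\operatorname{dist}(\Phi X,\mathcal M')\le|\Phi\zeta|+\sigma\tau$.

Diagonalizing $\mathbb E\zeta\zeta^{\rm T}$ shows that $\mathbb E_X|\Phi\zeta|^2$ is $s^2$ times a convex combination of $\chi_n^2/n$ variables. By Jensen's inequality, this combination obeys the Chernoff bound of a single such variable. It is therefore at most $1+\varepsilon$ with probability at least $1-e^{-c\varepsilon^2n}$. Minkowski's inequality finishes the proof. ∎

### 6.2 Learning the Map from Samples

For an empirical measure on $p_1,\dots,p_m$, the map (2) is a softmax-weighted average of $\Phi p_1,\dots,\Phi p_m$. The required sample size does not depend on $N$.

**Corollary 3.** Let $h$ be as in Theorem 4 and $\delta\in(0,1)$. If $m\ge\bar V(CH/\sigma)^{Cd}\log(2/\delta)$, then the empirical measure of $m$ independent uniform points of $\mathcal M$ is $h$-uniform with probability at least $1-\delta$.

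*Proof.* Scale so that $\tau=1$, and take the Voronoi cells of a maximal $h^4/2$-separated subset of $\mathcal M$. They have diameter at most $h^4$. By (8) in Appendix B, each has probability at least $q=(h^4/8)^d/\bar V$. The multiplicative Chernoff bound and a union bound over at most $1/q$ cells show that $m\ge3h^{-4}q^{-1}\log(2/(q\delta))$ suffices. ∎

### 6.3 Compressed Signal Recovery

Given measurements $y\in\mathbb R^n$, the least-squares decoder minimizes $|y-\Phi x|^2$ over $x\in\mathcal M$.

**Corollary 4.** On the event of Corollary 1, for every $y$, any critical point $x$ with $|y-\Phi x|<(1-\varepsilon)\tau$ is the unique global minimizer.

*Proof.* The residual $e=y-\Phi x$ is normal to $\Phi\mathcal M$. For $x'\ne x$ in $\mathcal M$, formula (1) gives
$$
|y-\Phi x'|^2\ge|e|^2+\Big(1-\frac{|e|}{\operatorname{rch}(\Phi\mathcal M)}\Big)|\Phi(x'-x)|^2>|e|^2.\qquad∎
$$

## 7 Conclusion

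Distances and reach can be preserved together in $O(\varepsilon^{-2}(H+d\log(d/\varepsilon)))$ dimensions. A denoising step before the projection achieves this for every manifold, while linear maps can require a dimension proportional to the volume. For Gaussian projection alone, the curvature width determines the loss of reach.

We have not determined whether the term $d\log(d/\varepsilon)$ is necessary when the volume is small. Manifolds with boundary and a converse to Corollary 2 are also left open.

## Appendix A Local Graphs

We prove Lemma 3. Translate so that $x=0$, and let $U=\{y\in\mathcal M:|y|<1/2\}$. By Lemma 1(b), $P_x$ is a local diffeomorphism from $U$ to $T_x$. It is also injective. Indeed, if $P_xy=P_xz$ with $y\ne z$ in $U$, then
$$
|y-z|\le|(I-P_y)(y-z)|+\|P_x-P_y\|\,|y-z|\le\tfrac12|y-z|^2+\tfrac12|y-z|<|y-z|.
$$

For $y\in\mathcal M$ with $|y|\le1/2$, put $u=P_xy$. Formula (1) gives $|y-u|\le|y|^2/2$, so $|u|^2\ge\frac{15}{16}|y|^2$. In particular, points with $|y|=1/2$ project outside the open ball of radius $1/3$. The part of $P_xU$ inside this ball is thus nonempty, open and relatively closed, so it is the whole ball. Inverting $P_x$ defines $g$ and gives $|g(u)|\le|u|^2$.

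Let $\phi$ be the largest canonical angle between $T_x$ and $T_y$, where $y=u+g(u)$. Then $\sin\phi\le|y|$, so $\|Dg(u)\|=\tan\phi\le2|u|$.

The curve $t\mapsto u+tv+g(u+tv)$ has squared speed at most $\cos^{-2}\phi$ at $t=0$, so its normal acceleration has norm at most $\cos^{-2}\phi$. Its full acceleration is $D^2g(u)[v,v]\in T_x^\perp$. Projection onto $T_y^\perp$ retains at least a fraction $\cos\phi$ of the norm of this vector. Hence
$$
|D^2g(u)[v,v]|\le\cos^{-3}\phi\le1+C|u|^2.
$$
The lift of the segment $[0,u]$ is the required path. ∎

## Appendix B Covering Arguments

We prove Lemma 4. For $r\le1/4$, the ball $B(x,r/2)$ contains the graph over $|u|<r/4$, so
$$
\operatorname{vol}(\mathcal M\cap B(x,r/2))\ge\omega_d(r/4)^d.\tag{8}
$$
Thus $\mathcal M$ has an $r$-net of at most $\bar V(4/r)^d$ points. At each net point, take an $r$-net of the unit tangent sphere, of size at most $(3/r)^d$. By Lemma 1(b), the resulting pairs form a $4r$-net of $U\mathcal M$.

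Therefore $U\mathcal M$ has a $t$-net of size at most $\bar V(C/t)^{2d}$ for every $t\le1$. The set $\alpha(U\mathcal M)$ then has a $t$-net of size at most $\bar V(CL/t)^{2d}$ for $t\le2$. Dudley's inequality gives (b).

Next fix $t\le1$ and consider a chord $x-y$.

- If $|x-y|\le t/2$, formula (1) shows that its direction is within $t/2$ of a unit tangent vector. It is then within $t$ of a vector from a $t/2$-net of $U\mathcal M$.
- If $|x-y|>t/2$, move both endpoints to a $t^2/8$-net of $\mathcal M$. The direction changes by at most $t$.

So $S$ has a $t$-net of size at most $(1+\bar V)^2(C/t)^{4d}$, and Dudley's inequality gives (a). This net lies in the span of the chosen points and tangent vectors, which proves (c). ∎

## Appendix C Proof of Proposition 1

For $k^{-1/3}\le\varepsilon<c$, Larsen and Nelson (2017) construct a set of at most $k$ points on which every $3\varepsilon$-isometry needs $c\varepsilon^{-2}\log k$ dimensions. It consists of the origin, standard basis vectors, and normalized indicator vectors of subsets of a common size. It therefore lies in the unit ball and is $k^{-1/2}$-separated. List it as $z_1,\dots,z_k$, with repetitions if necessary.

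Let $b$ be a fixed smooth function that equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$, viewed as a function on $\mathbb R/4k\mathbb Z$. With $\lambda=\varepsilon/k$, define the closed curve
$$
\gamma(t)=\Big(\lambda\cos\tfrac{\pi t}2,\ \lambda\sin\tfrac{\pi t}2,\ \big(\lambda b(t-j)\big)_{j=1}^{4k},\ \sum_{i=1}^kb(t-4i)z_i\Big).
$$
Its first two derivatives are bounded by $C$. Let $s,t$ be at cyclic distance $\ell$. If $\ell\le2$, the first two coordinates give $|\gamma(s)-\gamma(t)|\ge\lambda\ell$. If $\ell>2$, the third block gives $|\gamma(s)-\gamma(t)|\ge\lambda$. By (1), the curve has reach $\tau\ge c\lambda^2$, and its length is at most $Ck$.

For $d\ge2$, take its product with a $(d-1)$-sphere of radius $\tau$. The reach remains $\tau$, since nearest points in a product are found factor by factor. In all cases $\bar V\le Cdk/\lambda^2$, so $H+d\log(d/\varepsilon)\le C\log k$.

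Finally, $|\gamma(4i)-\gamma(4j)|^2=|z_i-z_j|^2+2\lambda^2$ for $i\ne j$. An $\varepsilon$-isometry on the manifold therefore induces a $3\varepsilon$-isometry on the distinct points $z_i$, and the lower bound follows. ∎

## References

E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, and L. Wasserman. Estimating the reach of a manifold. *Electronic Journal of Statistics*, 13, 2019.

R. Baraniuk and M. Wakin. Random projections of smooth manifolds. *Foundations of Computational Mathematics*, 9, 2009.

J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*, 3, 2019.

K. Clarkson. Tighter bounds for random projections of manifolds. *Symposium on Computational Geometry*, 2008.

H. Dal Poz Kouřimská, A. Lieutier, and M. Wintraecken. A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. Preprint.

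S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Foundations of Computational Mathematics*, 16, 2016.

A. Eftekhari and M. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Applied and Computational Harmonic Analysis*, 39, 2015.

A. Eftekhari and M. Wakin. What happens to a manifold under a bi-Lipschitz map? *Discrete & Computational Geometry*, 57, 2017.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084, 2019.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society*, 29, 2016.

K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21, 1975.

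C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13, 2012.

C. Hegde, M. Wakin, and R. Baraniuk. Random projections for manifold learning. *Advances in Neural Information Processing Systems*, 2007.

Y. Jiao, G. Li, and Y. Gu. Compressed subspace learning based on canonical angle preserving property. arXiv:1907.06166, 2019.

K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *Symposium on Foundations of Computer Science*, 2017.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

M. Lotz. Persistent homology for low-complexity models. *Proceedings of the Royal Society A*, 475, 2019.

A. Magen. Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces. *Discrete & Computational Geometry*, 38, 2007.

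P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39, 2008.

N. Verma. Distance preserving embeddings for general $n$-dimensional manifolds. *Journal of Machine Learning Research*, 14, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Yao, J. Su, B. Li, and S.-T. Yau. Manifold fitting. arXiv:2304.07680, 2023.
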